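# The Price of Low Dimension: Active Learning of Halfspaces on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the cost of actively learning a halfspace in $\mathbb R^d$ depends on the intrinsic dimension $m$ of the data. The setting is Friedman's: the target satisfies a margin condition, one example of each label is given, and only points in the support can be labeled. On a generic manifold of fixed dimension $m\ge2$, with typical starting examples, the answer for large $d$ and small error $\epsilon$ is
$$\Theta\big(d^{\,m/(m-1)}\log(1/\epsilon)\big).$$
Thus two examples give an exponential saving uniformly over targets, but data of lower dimension is more expensive, and surfaces cost $d^2\log(1/\epsilon)$. The algorithm is deterministic, and the lower bound applies to all randomized learners. The lower bound also shows that Friedman's bound for fully covered hyperplanes is false as stated.

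## 1 Introduction

Active learning of general halfspaces can fail because a rare class is hard to find [Das05]. Friedman [Fri] proposed giving the learner one example of each label, which we call the *seeds*. He called a hyperplane *fully covered* if it meets the support in $d$ independent points. Under a margin condition he stated a bound of order $d\log(1/\epsilon)$, valid with probability one, for convex families of fully covered hyperplanes. His main example is the sphere, which has dimension $d-1$.

Feature maps produce supports of much smaller dimension. Are two seeds still enough, and at what cost? We show that on a generic manifold of dimension $m\geq 2$, every hyperplane that splits the data is fully covered. If the seeds are at distance at least $\rho$ from the target hyperplane, where $\rho\ge\epsilon^2$, the number of labels needed is of order
$$d\log(1/\epsilon)+d^{\,m/(m-1)}\log(1/\rho).$$
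The implied constants depend only on $m$. The statement is for large $d$ and for $\epsilon$ and $\rho$ below thresholds that depend on the manifold and the margin constant, but not on the target.

Earlier logarithmic bounds have a different scope. Those of Balcan, Hanneke and Wortman [BHW08] and Friedman [Fri09] have constants that depend on the target. Hopkins et al. [HKLM20] use nearly $d\log(1/\epsilon)$ queries for any distribution, but their queries leave the support; see [BLM+25, WD26] for the importance of that distinction. For Gaussian data, Diakonikolas, Kane and Ma [DKM24] show that a few random minority examples and $\tilde O(d\,\mathrm{polylog}(1/\epsilon))$ queries suffice. On a generic manifold, the coefficient of $\log(1/\epsilon)$ must instead be superlinear in $d$.

The exponent has a simple source. The positive seed may lie on a tiny island, with a second island hidden far away. To locate the second island cheaply, the learner must extrapolate from the shore of the first. The shore has dimension $m-1$, so it carries about $k^{m-1}$ Taylor coefficients of order at most $k$. Recovering $d$ parameters takes $k\approx d^{1/(m-1)}$, and hence about $k\log(1/\rho)$ bits at each of about $d$ places. The main work is to prove that no adaptive strategy does better.

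In signal processing it is known that zero crossings can determine a two-dimensional signal [COL85], and that reconstruction requires extreme accuracy [ZO90]. Our genericity arguments use the covering method of [SYC91]. We treat colliding points by Kergin interpolation, as in [GS23]. The count of Taylor coefficients is in the spirit of the determinant method [BP89].

Section 2 proves the two bounds, Section 3 draws their consequences, and Section 4 lists open questions.

## 2 General Theory

Let $M$ be a compact connected smooth manifold without boundary, of dimension $m\ge2$, embedded in $\mathbb R^{2m}$ by Whitney's theorem. Let $\mu$ be a probability measure on $M$ with continuous positive density. The instances are $\varphi(x)$ for $x\sim\mu$, where $\varphi:M\to\mathbb R^d$ is smooth. Throughout, $d$ is sufficiently large in terms of $m$.

Fix any smooth $\varphi_0:M\to\mathbb R^d$. Let $P$ be the space of polynomials on $\mathbb R^{2m}$ up to some fixed degree, which is at least $4d+3$. A statement holds for *generic* $\varphi$ if it holds for $\varphi=\varphi_0+\pi$ for Lebesgue almost every $\pi\in P^d$. In proofs we fix an inner product on $P$ and take $\pi$ to be standard Gaussian.

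Let $F=\mathbb R^{d+1}$ with the Euclidean norm. We identify $f=(v,v_0)\in F$ with the function $f(x)=v\cdot\varphi(x)+v_0$ and call $v$ its *normal*. The label of $x$ is $+$ if $f(x)>0$ and $-$ otherwise. Error is measured by $\mu$.

**Definition 1** *A target $f$, scaled to have unit normal, and seeds $x_+,x_-\in M$ are $(A,\rho)$-admissible if $f(x_+)\ge\rho$, $f(x_-)\le-\rho$, and*
$$\mu\{|f|\le\gamma\}\le\gamma/A\quad\text{for all }\gamma>0.$$

The last requirement is the geometric margin condition of [Fri].

**Definition 2** *The sure sample complexity $SSC(\epsilon,A,\rho)$ is the least $T$ such that some deterministic learner, given the seeds, labels at most $T$ points of $M$ and has error at most $\epsilon$ on every $(A,\rho)$-admissible input.*

The learner knows $\varphi$, $\mu$ and the parameters $\epsilon,A,\rho\in(0,1]$. As in [Fri], it may label any point of the support.

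Positive constants $c,C$ may change between lines and may depend on $M,\mu,d,\varphi$. They never depend on the target or on $\epsilon,A,\rho$. Constants with subscript $m$ depend only on $m$. Logarithms are base 2.

### 2.1 Stable Covering

We first prove a quantitative form of full covering.

Let $B$ be the open unit ball of $\mathbb R^m$. Cover $M$ by finitely many sets $\psi_i(B)$, where each $\psi_i:2B\to M$ is a Lipschitz chart whose inverse is the restriction of an affine map. Rescaled projections onto tangent planes provide such charts.

Let $\ell$ be the least integer for which
$$N=\binom{\ell+m-1}{m-1}\ge4(d+1).$$
Then $N\le4m(d+1)$ and $\ell\le\min\{4d+3,\ C_md^{1/(m-1)}\}$. Fix a set $S$ of $N$ points in the unit ball of $\mathbb R^{m-1}$ on which polynomials of degree at most $\ell$ take arbitrary values.

Let $r\le1/4$ be a power of 2. Choose a chart $\psi_i$ and distinct points $y,y'\in r\mathbb Z^m\cap\frac32B$. For each such choice fix a linear isometry $O$ from $\mathbb R^{m-1}$ onto $(y'-y)^\perp$. The resulting *$r$-bundle* consists of the $N$ paths
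$$t\mapsto\psi_i\big((1-t)y+ty'+rOs\big),\qquad t\in[0,1],\quad s\in S.$$
There are at most $Cr^{-2m}$ such bundles.

**Lemma 3** *For generic $\varphi$, the following holds for all sufficiently small $r$. If the points $z_s$, $s\in S$, lie one on each path of an $r$-bundle, and $f,g\in F$ have orthonormal normals, then*
$$\max_s\max\{|f(z_s)|,|g(z_s)|\}>r^{6\ell}.$$

**Proof:** Put $\eta=r^{6\ell}$. First fix the bundle, the points and the coefficient vectors of $f$ and $g$.

The function $x\mapsto O^{\mathsf T}(\psi_i^{-1}(x)-y)/r$ extends to an affine map, and it sends $z_s$ to $s$. Composing it with polynomials of degree at most $\ell$ shows that evaluation at the $z_s$, as a map $P\to\mathbb R^N$, has a right inverse of norm at most $Cr^{-\ell}$.

If $v,u$ are the two normals, then $v\cdot\pi$ and $u\cdot\pi$ are independent standard Gaussian elements of $P$. So the $2N$ values $f(z_s),g(z_s)$ are jointly Gaussian with covariance at least $cr^{2\ell}I$. The probability that all of them are $O(\eta)$ is $O((\eta r^{-\ell})^{2N})$.

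Now restrict to $\|\pi\|\le R$, and let constants depend on $R$ in place of $\varphi$. Then $\varphi$ is uniformly bounded and Lipschitz, so any violating pair $f,g$ has bounded offsets. Take an $\eta$-net of size $C\eta^{-N}$ for the positions on the paths. Take an $\eta$-net of size $C\eta^{-2(d+1)}$ for the pairs $f,g$, itself consisting of pairs with orthonormal normals.

A violation gives a net point at which all $2N$ values are at most $C\eta$ in absolute value. Its probability is therefore at most
$$Cr^{-2m-2N\ell}\,\eta^{N-2(d+1)}\le Cr^{N\ell-2m}.$$
This is summable over the allowed values of $r$. Apply the Borel–Cantelli lemma for each integer $R$. QED

**Lemma 4** *For generic $\varphi$ there is $\rho_0>0$ with the following property. Let $f$ have unit normal, with $f(x_+)\ge\rho$ and $f(x_-)\le-\rho$, where $\rho\le\rho_0$. From $x_+$, $x_-$ and $\rho$ one can choose $r\in[c\rho,\rho]$ and list at most $C$ $r$-bundles. In one of them, every path starts where $f\ge\rho/2$ and ends where $f\le-\rho/2$.*

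**Proof:** Fix $d+1$ distinct points in each nonempty overlap $\psi_i(B)\cap\psi_{i'}(B)$, and let $Y$ be the set of all these points. The space $P$ interpolates arbitrary values at $d+1$ points, so for generic $\varphi$ each group has affinely independent images. Hence each overlap contains a point of $Y$ where $|f|\ge c$. Take $\rho_0\le c$.

Since $M$ is connected, a chain of overlapping charts joins $x_+$ to $x_-$. Along this chain, some chart contains two points of $Y\cup\{x_+,x_-\}$ with $f\ge\rho$ at one and $f\le-\rho$ at the other.

For every ordered pair of points of $Y\cup\{x_+,x_-\}$ in a common chart, round their coordinates to $r\mathbb Z^m$. List the corresponding bundle if the rounded points differ. Since $f$ is $C$-Lipschitz, it suffices to take $r$ to be a small constant multiple of $\rho$, rounded down to a power of 2. QED

**Corollary 5** *For generic $\varphi$, if $f$ takes both strict signs on $M$, then the instances $\varphi(x)$ with $f(x)=0$ affinely span the hyperplane of $f$.*

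**Proof:** For all small $\rho$, Lemma 4 gives a zero of $f$ on each path of a bundle. If their images did not span the hyperplane, they would also lie on a perpendicular hyperplane, contradicting Lemma 3. QED

### 2.2 Learning from a Bundle

Decrease $\rho_0$ as needed below, and replace $\rho$ by $\min\{\rho,\rho_0\}$.

**Active Bundle Algorithm**

1. Form the list of Lemma 4, and set $\eta=r^{6\ell+2}A\epsilon$.
2. Label the endpoints of all listed paths. Choose a bundle in which every path starts at $+$ and ends at $-$.
3. Bisect each of its paths, keeping opposite labels at the two ends, until the remaining arc has image under $\varphi$ of diameter at most $\eta$. Let $z_s$ be a point of that arc.
4. Return an $f'$ with unit normal that minimizes $\sum_s f'(z_s)^2$, signed so that $f'(x_+)\ge0$.

**Theorem 6** *For generic $\varphi$ and all $\epsilon,A,\rho\in(0,1]$,*
$$SSC(\epsilon,A,\rho)\le C_m\Big(d\log\frac1{A\epsilon}+d^{\,m/(m-1)}\log\frac1\rho\Big)+C.$$

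**Proof:** The algorithm uses at most $C+N\log(C/\eta)$ labels, which is within the stated bound.

Let the target $f$ have unit normal $v$. Each final arc contains a zero of $f$, so $|f(z_s)|\le\eta$. By minimality, $|f'(z_s)|\le\sqrt N\eta$.

Write the normal of $f'$ as $v'=av+bu$, where $u\perp v$ is a unit vector and $b\ge0$. If $b>0$, then $g=(f'-af)/b$ has normal $u$ and satisfies $|g(z_s)|\le2\sqrt N\eta/b$. Since $\eta\le r^{6\ell}$, Lemma 3 gives
$$b\le2\sqrt N\,r^2A\epsilon.$$
For one choice of sign we have $\|v'\mp v\|\le2b$. Comparing values at any $z_s$ then gives, for small enough $\rho_0$,
$$\sup_M|f'\mp f|\le Cr^2A\epsilon<\min\{\rho,A\epsilon\}.$$
Since $f(x_+)\ge\rho$ and $f'(x_+)\ge0$, it is $f'-f$ that is small. Mistakes are therefore confined to $\{|f|\le A\epsilon\}$, which has measure at most $\epsilon$. QED

### 2.3 Interpolation

For the lower bound we need to modify a target at many points at once, however closely the learner has placed them. Put
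$$J=\lfloor(d-1)/(2m+1)\rfloor.$$

**Lemma 7** *For generic $\varphi$, given at most $J$ points of $M$ and a smooth function $h$ on $M$, there is $\tilde h\in F$ that agrees with $h$ at those points and satisfies $\|\tilde h\|\le C\|h\|_{C^{2J}}$. The constant is independent of the points. For fixed points, $\tilde h$ is linear in $h$.*

**Proof:** Fix a closed ball $K\subset\mathbb R^{2m}$ containing $M$ in its interior. A tubular neighborhood and a cutoff extend smooth functions from $M$ to $K$, increasing their $C^{2J}$ norms by at most a constant factor.

We use Kergin interpolation [Ker80, Mic80]. For any $n$ points of $K$, some polynomial of degree less than $n$ agrees with $h$ at those points and has norm at most $C\|h\|_{C^{n-1}(K)}$, uniformly in the points. Consequently, every signed measure $\nu$ on at most $2J$ points of $K$ satisfies
$$|\nu(h)|\le C\|h\|_{C^{2J}}\|\nu\|_{P^*}.\tag{1}$$

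Let $\Sigma\subset P^*$ be the set of unit functionals given by signed measures on at most $J$ points of $K$. It is a bounded semialgebraic set of dimension at most $J(2m+1)\le d-1$. A bounded semialgebraic set of dimension $s$ has $\delta$-nets of size $O(\delta^{-s})$ [YC04, Chapter 5].

Applying (1) to differences shows that $\nu\mapsto\nu(\varphi)\in\mathbb R^d$ is well defined and Lipschitz on $\Sigma$, uniformly for $\|\pi\|\le R$. For fixed $\nu\in\Sigma$, the vector $\nu(\varphi)$ is a translate of a standard Gaussian. If $\inf_\Sigma\|\nu(\varphi)\|=0$ and $\|\pi\|\le R$, then some net point has $\|\nu(\varphi)\|=O(\delta)$. This has probability $O(\delta^{-(d-1)}\delta^d)$, which tends to zero with $\delta$. So the infimum is almost surely positive.

Together with (1), this gives
$$|\nu(h)|\le C\|h\|_{C^{2J}}\|\nu(\varphi)\|$$
for every $\nu$ on the given points. Thus $\nu(\varphi)\mapsto\nu(h)$ is a well-defined linear functional on the span of their images. Represent it by a vector $v$ in that span, and set $\tilde h=(v,0)$. QED

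We may also match the Taylor polynomial of order $n\le2$ at a point $x$, at a cost of $\binom{m+n}{n}$ of the $J$ points. To do so, interpolate on $x+tS'$ in local coordinates, where $S'$ is unisolvent for degree $n$. The differences $\tilde h_t-h$ are bounded in $C^3$, so their Taylor coefficients of order $i\le n$ are $O(t^{n+1-i})$. Take a convergent subsequence as $t\to0$. In particular, $\varphi$ is an embedding.

**Lemma 8** *For generic $\varphi$ there is $f_0\in F$ with $f_0\le0$ that vanishes at exactly two points $p,p'$ and has negative definite Hessian at both.*

**Proof:** Let $p$ maximize $\|\varphi\|$. Then
$$f_1:=\varphi(p)\cdot\varphi-\|\varphi(p)\|^2\le-\tfrac12\|\varphi-\varphi(p)\|^2.$$
Take a basis $(g_i)$ of the functions in $F$ whose Taylor polynomial of order 2 at $p$ vanishes. Put $\Psi=(g_i/|f_1|)_i$ and $\Psi(p)=0$. This map is continuous on $M$ and smooth away from $p$.

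By interpolation, combinations of the $g_i$ take arbitrary values at any two points other than $p$. They also have arbitrary value and gradient at any one such point. Hence $\Psi$ is injective, and it is an immersion away from $p$.

Let $p'$ maximize $\|\Psi\|$, and set
$$f_0=|f_1|\big(\Psi(p')\cdot\Psi-\|\Psi(p')\|^2\big).$$
This is a linear combination of $f_1$ and the $g_i$. It satisfies $f_0\le-\frac12|f_1|\,\|\Psi-\Psi(p')\|^2$ and vanishes at $p$ and $p'$, which proves the lemma. QED

### 2.4 What a Small Island Reveals

Scale $f_0$ to have norm $1/2$. Choose disjoint closed coordinate balls $U,U'$, centered at $p,p'$, on which its Hessian is negative definite. Write $z=(z_1,\dots,z_m)$ for the coordinates on $U$.

By interpolation, choose a unit vector $e\in F$ with $e(p)=0$, $\nabla e(p)=0$ and $e(p')>0$. Shrink $U'$ so that $e>0$ on it.

For a small constant $\sigma>0$ and $0<t\le2$, define the convex bodies
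$$\Omega_t=\big\{f_0+2\rho+g:\ \|g\|\le t\sigma,\ \ |g(p)|\le t\sigma\rho,\ \ \|\nabla g(p)\|\le t\sigma\rho\big\}.$$
They satisfy $\operatorname{Vol}\Omega_t=t^{d+1}\operatorname{Vol}\Omega_1$ and $\operatorname{Vol}\Omega_1\ge c\rho^{m+1}$. For small $\sigma$ and $\rho$, every $f\in\Omega_2$ has the following properties.

* Outside $U\cup U'$ we have $f\le-c$.
* On each ball, the Hessian of $f$ lies between $-CI$ and $-cI$, and the maximum is attained within half the radius of the center.
* We have $f(p)\ge\rho$, and $f<0$ on $U$ outside $U_\rho=\{\|z\|\le C\sqrt\rho\}$.

These targets share a margin constant $A_0>0$. To see this, use polar coordinates with radius $t$ about the maximum in either ball. Along each ray $f$ is monotone, and $t^{m-1}\le C|\partial_tf|$ because $m\ge2$. Integrating gives $\mu\{|f|\le\gamma\}\le C\gamma$. Since $\|f\|\le1$, rescaling to a unit normal can only increase $|f|$. So every $f\in\Omega_2$ is $(A_0,\rho)$-admissible, with seeds $p$ and a fixed point $x_-\notin U\cup U'$.

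A *cell* is a subset of $F$ obtained by prescribing labels at finitely many points of $U_\rho$, called its *defining points*. Cells are convex. The next lemma says that a cell leaves the target undetermined on $U'$ unless its volume is extremely small.

**Lemma 9** *There is $L\ge c_md^{\,m/(m-1)}$ such that the following holds for small $\rho$. Let $V$ be a cell with $\operatorname{Vol}(V\cap\Omega_1)\ge\rho^L$. Then for every $x'\in U'$ and every measurable $E\subset\mathbb R^{m+1}$,*
$$\operatorname{Vol}\{f\in V\cap\Omega_2:(f(x'),\nabla f(x'))\in E\}\le C\operatorname{Vol}(E)\operatorname{Vol}(V\cap\Omega_2).$$
*The constant does not depend on the number of defining points.*

**Proof:** Set
$$\theta=\sqrt\rho,\qquad j=J-2m-1,\qquad k=\lfloor(j/8)^{1/(m-1)}\rfloor,\qquad L=\frac{j(k-1)}{4m}-1.$$

*Step 1: most directions are not very short.* By John's theorem, $V\cap\Omega_1$ contains an open ellipsoid of volume at least $c\rho^L$. Call its center $f$. Its semiaxes are at most 1. If $b$ of them are shorter than $\theta^{k-1}$, then
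$$\rho^{b(k-1)/2}\ge c\rho^L\ge\rho^{L+1},$$
so $b\le j/(2m)$. Let $H$ be the span of the other axes. The label of each defining point $x$ is constant on the ellipsoid. Hence $f(x)\ne0$ and
$$|h(x)|\le\theta^{1-k}\|h\|\,|f(x)|\qquad(h\in H).\tag{2}$$

*Step 2: division by the target.* We use the smooth division theorem [GG73, Chapter IV]. If $\Phi(t,y)$ is smooth and $\Phi(t,0)$ vanishes to order exactly 2 at $t=0$, then every smooth function can be written near the origin as $q\Phi+b_0(y)+t\,b_1(y)$, with $q,b_0,b_1$ smooth.

Apply it to the divisor $(z,f)\mapsto f(z)$ at $(0,f_0)$, with $t=z_m$. Divide each member of a basis of $F$ and extend linearly. We take $\sigma$ and $\rho$ small enough that $U_\rho\times\Omega_2$ lies in a fixed compact neighborhood on which these divisions hold.

Expand $b_0$ and $b_1$ by Taylor's formula in $z_1,\dots,z_{m-1}$ successively. For every $g\in F$ this gives
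$$g=qf+Q+\sum_{a=1}^{m-1}z_a^k\,h_a\qquad\text{on }U_\rho.\tag{3}$$
Here $Q$ is a combination of the $2k^{m-1}$ monomials of degree less than $k$ in each of $z_1,\dots,z_{m-1}$ and at most 1 in $z_m$. The functions $q,Q,h_a$ depend linearly on $g$. After multiplication by a fixed cutoff, $q$ and the $h_a$ are smooth functions on $M$ with $C^{2J}$ norms at most $C\|g\|$.

Take any $j$ defining points $x_1,\dots,x_j$, and let $\tilde h_a\in F$ interpolate $h_a$ at them as in Lemma 7. Let $G\subset F$ be the subspace of those $g$ for which
$$Q=0,\qquad q(p)=0,\qquad \tilde h_1,\dots,\tilde h_{m-1}\in H.$$
Its codimension is at most
$$2k^{m-1}+1+(m-1)b\le j/4+1+j/2<j.$$
For $g\in G$ we have $|q|\le C\theta\|g\|$ on $U_\rho$, where also $|z_a|\le C\theta$. Substituting into (3) and applying (2) to each $\tilde h_a$ gives
$$|g(x_i)|\le C\theta\|g\|\,|f(x_i)|\qquad(g\in G,\ 1\le i\le j).\tag{4}$$

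*Step 3: fewer than $j$ constraints matter.* For each defining point $x$, let $\lambda_x\in F^*$ be the functional $g\mapsto g(x)/|f(x)|$. We claim that there is a set $Z$ of at most $j-1$ defining points such that every $\lambda_x$ is within $C\theta$ of $\operatorname{span}\{\lambda_y:y\in Z\}$.

This is immediate if the $\lambda_x$ span fewer than $j$ dimensions. Otherwise choose $x_1,\dots,x_j$ to maximize the $j$-dimensional volume spanned by their functionals, and form $G$ as above. Since $\dim G^\perp<j$, some combination $\sum_i\alpha_i\lambda_{x_i}$ with $\max_i|\alpha_i|=1$ vanishes on $G^\perp$. By (4), its norm is at most $C\theta$.

So one of the $j$ functionals, say the last, is within $C\theta$ of the span of the others. By maximality of the volume, no $\lambda_x$ is farther from that span. This proves the claim with $Z=\{x_1,\dots,x_{j-1}\}$.

Now suppose that $g$ vanishes on $Z$ and $\|g\|\le1$. Then $|g(x)|\le C\theta|f(x)|<|f(x)|$ at every defining point, so $f+g\in V$.

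*Step 4: moving the target on $U'$.* We have $|Z|+2(m+1)\le J$. So for every $\xi\in\mathbb R^{m+1}$ with $\|\xi\|\le c$, interpolation provides a $g$ with $\|g\|\le\sigma$ and
$$g|_Z=0,\qquad g(p)=0,\qquad\nabla g(p)=0,\qquad(g(x'),\nabla g(x'))=\xi.$$
The function being interpolated is zero near $U$ and affine in the coordinates near $U'$. By Step 3, $f+g\in V\cap\Omega_2$. Thus the image of $V\cap\Omega_2$ under $\Lambda:h\mapsto(h(x'),\nabla h(x'))$ contains a ball of radius $c$.

We finish with a standard comparison of sections and projections. Push Lebesgue measure on $V\cap\Omega_2$ forward by $\Lambda$. Its density $\omega$ is proportional to the volume of the $(d-m)$-dimensional fibers. By convexity,
$$\omega\big((y+y')/2\big)\ge2^{-(d-m)}\omega(y)$$
for all $y,y'$ in the image. Integrating over $y'$ in the ball gives $\operatorname{Vol}(V\cap\Omega_2)\ge c\,\omega(y)$. Integrating this over $y\in E$ proves the lemma. QED

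**Theorem 10** *Let $\varphi$ be generic, let $A\le A_0$, and let $\epsilon,\rho$ be sufficiently small. Suppose a randomized learner uses at most $T$ labels and, on every $(A,\rho)$-admissible input, outputs a classifier of error at most $\epsilon$ with probability at least $1/2$. Then*
$$T\ge\min\Big\{\frac c\epsilon,\ \ c_m\,d^{\,m/(m-1)}\log\frac1\rho\Big\}.$$
*This holds even if the target is promised to lie in $\Omega_1$.*

**Proof:** We may assume $\epsilon\ge\rho^m$. Raising $\epsilon$ to $\rho^m$ keeps the learner correct and, for small $\rho$, leaves the minimum unchanged. For a large constant $C_1$, set $\beta=(C_1\epsilon)^{2/m}\ge\rho^2$ and
$$\Gamma=\{f\in\Omega_1:\ \beta\le\max_{U'}f\le2\beta\}.$$
For $f\in\Gamma$, let $I_f=\{x\in U':f(x)>0\}$ be the hidden island. The Hessian bounds give $4\epsilon\le\mu(I_f)\le C\epsilon$. They also give
$$0<f(x)\le2\beta,\qquad\|\nabla f(x)\|\le C\sqrt\beta\qquad(x\in I_f).\tag{5}$$

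We first bound the volume of $\Gamma$. Let $\tau\le1/2$ be a small constant and let $f\in\Omega_\tau$. As $t$ runs from $-\sigma/2$ to $\sigma/2$, the function $f+te$ stays in $\Omega_1$. Its maximum on $U'$ is Lipschitz in $t$ and moves from below $0$ to above $2\beta$. So $f+te\in\Gamma$ for a set of $t$ of measure at least $c\beta$. Integrating over $f\in\Omega_\tau$ gives
$$\operatorname{Vol}\Gamma\ge c\beta\operatorname{Vol}\Omega_1\ge c\rho^{m+3}.$$

Draw the target uniformly from $\Gamma$, and fix the learner's random bits. Run the learner for at most $T$ queries against an oracle that answers truthfully on $U_\rho$ and answers $-$ elsewhere. The transcripts partition $F$ into at most $2^T$ cells. Each cell $V$ determines a set $X_V$ of at most $T$ queries in $U'$. It also determines the set $\hat I_V\subset U'$ on which the output is positive.

For $f\in V\cap\Gamma$, this run coincides with the true run unless $X_V$ meets $I_f$. If the runs coincide and the error is at most $\epsilon$, then $\mu(\hat I_V\cap I_f)\ge3\epsilon$ and $\mu(\hat I_V\setminus I_f)\le\epsilon$. Hence
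$$\mathbf 1[\text{success on }f]\le\sum_{x\in X_V}\mathbf 1[x\in I_f]+2\Pr_{x\sim\mu(\cdot\mid\hat I_V)}[x\in I_f],$$
where the last term is zero if $\mu(\hat I_V)=0$.

Suppose $\operatorname{Vol}(V\cap\Omega_1)\ge\rho^L$. By (5) and Lemma 9, for each fixed $x\in U'$,
$$\operatorname{Vol}\{f\in V\cap\Gamma:x\in I_f\}\le C\beta^{1+m/2}\operatorname{Vol}(V\cap\Omega_2).$$
The remaining cells meet $\Omega_1$ in total volume at most $2^T\rho^L$. Summing over cells and dividing by $\operatorname{Vol}\Gamma$ gives
$$\Pr[\text{success}]\le C(T+2)\epsilon+C\,2^T\rho^{L-m-3}.\tag{6}$$
The same bound holds after averaging over the random bits. It is below $1/2$ when $T\le c/\epsilon$ and $T\le(L-m-4)\log(1/\rho)$. QED

## 3 Applications

We first combine the bounds.

**Theorem 11** *Let $\varphi$ be generic and fix $A\le A_0$. For all sufficiently small $\epsilon$ and $\rho$ with $\rho\ge\epsilon^2$,*
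$$SSC(\epsilon,A,\rho)=\Theta\Big(d\log\frac1\epsilon+d^{\,m/(m-1)}\log\frac1\rho\Big),$$
*with implied constants depending only on $m$. The same holds for randomized learners with success probability $1/2$.*

**Proof:** Theorem 6 gives the upper bound. Theorem 10 gives the second term of the lower bound, since $c/\epsilon$ exceeds that term in this range.

The first term follows from a packing argument, as in [KMT93]. Fix a small $\rho_1>0$ and let $f_*=f_0+2\rho_1$. Its zero set is a regular hypersurface. By Corollary 5, only multiples of $f_*$ vanish on it.

Take $f,f'$ in a small ball about $f_*$ in the $d$-dimensional space $f_*+f_*^\perp$, and put $f_t=(1-t)f+tf'$. Each point changes label at most once as $t$ increases. The coarea formula therefore shows that $f$ and $f'$ disagree on a set of measure at least
$$c\int_0^1\!\!\int_{\{f_t=0\}}\frac{|f'-f|}{\|\nabla f_t\|}\,d\mathcal H^{m-1}\,dt\ \ge\ c'\|f-f'\|.$$
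The last inequality holds by continuity and compactness of the unit sphere of $f_*^\perp$.

For $\rho\le\rho_1$ these targets are all admissible with the same seeds. Among them are $(c/\epsilon)^d$ with pairwise disagreement above $2\epsilon$. Success probability $1/2$ then requires $d\log(c/\epsilon)-1$ labels. QED

The difficulty does not come from an adversarial choice of seeds.

**Corollary 12** *Let $\varphi$ be generic and fix $A\le A_0$. Consider targets with margin constant $A$ whose classes both have mass at least $\epsilon$. Give the learner one random example from each class. For small $\epsilon$, the number of labels needed to reach error $\epsilon$ with probability $0.9$ is $\Theta(d^{\,m/(m-1)}\log(1/\epsilon))$, with constants depending only on $m$.*

**Proof:** By the margin condition, each seed is within $A\epsilon/20$ of the hyperplane with probability at most $1/20$. Theorem 6 with $\rho=A\epsilon/20$ gives the upper bound.

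For the lower bound, use $\Gamma$ with $\rho=\epsilon^{1/m}$. The positive points of $U_\rho$ form a constant fraction of $U_\rho$ and have mass at least $c\sqrt\epsilon$. The hidden island has mass at most $C\epsilon$. So rejection sampling in $U_\rho$, stopped after $\log\log(1/\epsilon)$ labels, simulates the positive seed within total variation $o(1)$. Rejection sampling in $M$ does the same for the negative seed. Now apply (6), whose right side is $o(1)$ for $T\le(L-m-4)\log(1/\rho)$. QED

If both classes have mass at least a fixed constant, the same upper bound applies with constant $\rho$ and gives $O(d\log(1/\epsilon))$. Friedman describes having two seeds and having balanced classes as equivalent assumptions. On a generic surface their costs differ by a factor of order $d$.

Next we return to full covering. Theorem 8 of [Fri] asserts a bound of $O(d\log(d\phi/(A\epsilon)))$ for any convex family $W$ of fully covered hyperplanes $w\cdot x=1$, where $\phi$ is the diameter of $W$.

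**Corollary 13** *In every sufficiently large dimension there is a distribution on the unit ball with the following property. For each small $\epsilon$, some convex family of fully covered hyperplanes, with diameter at most $C$ and margin constants at least $c$, requires $c/\epsilon$ labels. Hence [Fri, Theorem 8] is false as stated.*

**Proof:** Take $m=2$ and a generic $\varphi$. Translate $\varphi(x_-)$ to the origin and scale the instances into the unit ball. Every $f\in\Omega_1$ has $-C\le f(x_-)\le-c$, so dividing by $|f(x_-)|$ puts it in the form $w\cdot x-1$.

This perspective map takes $\Omega_1$ to a convex set $W$. The bounds on its diameter and margin constants are independent of $\rho$. By Corollary 5, each of its hyperplanes contains $d$ affinely independent instances. These are linearly independent because the hyperplane misses the origin. Apply Theorem 10 with $\rho=2^{-1/\epsilon}$. QED

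The gap in the earlier proof is its projection step. After a thin direction is discarded, the next covering instance may be almost parallel to it, and its label can then be decided by the discarded coordinate. Lemma 3 supplies the quantitative independence that is missing there.

Finally, natural random features are generic. Let $M$ be the unit sphere $S^m\subset\mathbb R^{2m}$, and let the coordinates of $\varphi$ be independent Gaussian processes with kernel $e^{-\|x-y\|^2/2}$. On $M$, each has the form $e^{-1/2}\sum_\alpha\xi_\alpha x^\alpha/\sqrt{\alpha!}$ with independent standard Gaussian coefficients. Conditioning on the terms of degree above $4d+3$ leaves $\varphi_0+\pi$, where $\pi$ has a density. So all of our results hold almost surely for these features.

### 3.1 Some algorithmic comments

The Active Bundle Algorithm consists of $O(md)$ separate bisections and one total least squares fit. It does not use $\mu$.

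Exact access to points is also unnecessary. Replacing each requested point by one whose image is within $\eta$ changes only constants in the proof. An unlabeled stream supplies such a point with probability one, so the guarantee is sure in Friedman's sense.

We do not bound $\rho_0$ or the additive constant of Theorem 6 in terms of $d$. Our results identify the coefficients of the logarithms, but not the point at which those terms begin to dominate.

## 4 Conclusions

On a generic manifold of dimension at least two, one example of each label restores a logarithmic label complexity, uniformly over targets with a given margin constant. The price is an unavoidable factor $d^{1/(m-1)}$ over the number of bits needed to describe the target.

One open problem is to find the exact constant in front of $d^{m/(m-1)}$. Another is to let $m$ grow with $d$, which would connect our result to the sphere. A third is to decide whether a carefully designed feature map on a surface, whose image spans $\mathbb R^d$, can beat $d^2\log(1/\epsilon)$. Theorem 10 shows that almost every polynomial perturbation of such a map would destroy the advantage.

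## References

[BHW08] M.-F. Balcan, S. Hanneke, and J. Wortman. The true sample complexity of active learning. *COLT*, 2008.

[BLM+25] H. Black, K. G. Larsen, A. Mazumdar, B. Saha, and G. So. Actively learning halfspaces without synthetic data. arXiv:2509.20848, 2025.

[BP89] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 59, 1989.

[COL85] S. R. Curtis, A. V. Oppenheim, and J. S. Lim. Reconstruction of two-dimensional signals from threshold crossings. *ICASSP*, 1985.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

[DKM24] I. Diakonikolas, D. M. Kane, and M. Ma. Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*, 2024. arXiv:2501.00508.

[Fri] E. J. Friedman. Convex optimization for active learning with large margins. Cornell University.

[Fri09] E. J. Friedman. Active learning for smooth problems. *COLT*, 2009.

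[GG73] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[GS23] L. Gass and M. Stecconi. The number of critical points of a Gaussian field: finiteness of moments. arXiv:2305.17586, 2023.

[HKLM20] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.

[Ker80] P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29, 1980.

[KMT93] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.

[Mic80] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.*, 10, 1980.

[SYC91] T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *J. Stat. Phys.*, 65, 1991.

[WD26] G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.

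[YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

[ZO90] A. Zakhor and A. V. Oppenheim. Reconstruction of two-dimensional signals from level crossings. *Proc. IEEE*, 78, 1990.
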